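# Characterizing Statistical Query Learning: A Shorter Proof by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szörényi [12] proved that three properties of a concept class under a fixed distribution are equivalent: it is strongly learnable from statistical queries, every consistent algorithm learns it, and its dimension $d_0$ is polynomially bounded. We give a shorter, self-contained proof. For the lower bound, which is the longer half of the original argument, the adversary answers each query with an average, and a one-line variance estimate does the rest. The bounds also improve. The lower bound needs no assumption on the tolerance, and consistent learners need at most $4d_0^2$ queries, which is optimal up to a constant factor. We also identify and repair a degenerate case in which the original lower bound fails as stated.

## 1 Introduction

In the *Statistical Query* (SQ) model of Kearns [6], a learner sees no examples and instead receives approximate expectations involving the target concept. For a fixed distribution, Blum et al. [1] showed that the cost of *weak* learning is governed by the size of nearly orthogonal systems in the class. Their lower bound was reproved by Yang [14] and by Szörényi [12].

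*Strong* learnability was characterized by Köbler and Lindner [7], Simon [11], Feldman [5] and Szörényi [12]. Szörényi's dimension $d_0$ counts concepts whose pairwise correlations are nearly equal and bounded away from $\pm1$. His main result, Corollary 9 of [12], combines an upper bound for all consistent learners with a lower bound for arbitrary learners. His is the simplest earlier proof of this result that we know. Among later treatments, the survey [9] adopts his definition, and Brukhim et al. [3] obtain their SQ lower bound by reduction to his.

We replace the lower bound argument as follows. Given nearly equally correlated concepts $f_1,\dots,f_d$, answer a query $h$ with the mean of the numbers $\langle f_i,h\rangle$. Their deviations from the mean sum to zero, so the common correlation cancels in the standard proof of a Bessel-type inequality. Consequently the squared deviations sum to at most $2$. A learner with tolerance $\tau$ must produce a deviation above $\tau$ for all but one of the concepts, so it needs $(d-1)\tau^2/2$ queries.

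For the upper bound we keep Szörényi's short pigeonhole argument. We sharpen the count and cover strongly negative answers without leaving the concept class.

**Earlier ideas used here.** The average of a subclass is the reference function in Simon's characterization [11], and Feldman [5] runs the learner against a fixed reference function. Yang studied equally correlated classes and spectral lower bounds [13, 14]. Second moment arguments are standard for nearly orthogonal classes (see [8]), and Shamir [10] combines one with an oracle that returns a mean. Our Lemma 3 is a centered form of Bombieri's inequality [2], proved in the usual way. The contribution is to observe that this centered form applies directly to the definition of $d_0$, with no auxiliary dimension or other intermediate step.

**Organization of the paper.** Section 2 sets up the model and proves the variance estimate. Section 3 illustrates it on weak learning and is not needed later. Section 4 proves the characterization. Section 5 compares the proofs and statements with those of [12], and Section 6 poses a question. Theorems 5, 7, 8 and Corollary 9 are numbered like their counterparts in [12].

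## 2 Preliminaries

Fix a distribution on a domain $X$, known to the learner. Write $\langle f,g\rangle=\mathbb E[fg]$ for the *correlation* of $f$ and $g$, and put $\|f\|^2=\langle f,f\rangle$. The set of *concepts* $X\to\{-1,1\}$ is $\mathcal C(X)$, and a *concept class* is a nonempty subset of it. We call $h$ an *$\alpha$-approximation* of $f$ if $\langle f,h\rangle\ge\alpha$.

A learner with *query class* $\mathcal H\subseteq\mathcal C(X)$ and *tolerance* $\tau>0$ adaptively chooses queries $h_1,h_2,\dots\in\mathcal H$, receives answers $c_1,c_2,\dots$, and outputs a hypothesis from $\mathcal H$. The answer $c_t$ is *valid for $f$* if $|c_t-\langle f,h_t\rangle|\le\tau$. The learner learns $\mathcal F$ with *accuracy* $\alpha$ in $q$ queries if, whenever all answers are valid for a target $f^*\in\mathcal F$, it outputs an $\alpha$-approximation of $f^*$ after at most $q$ queries. The least such $q$ over all learners, possibly infinite, is $\mathrm{SLC}_{\mathcal F,\mathcal H}(\tau,\alpha)$. Learning is *proper* if $\mathcal H=\mathcal F$. This is the model of [12]; for its equivalence with Kearns's model see [4].

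A *consistent learner* for accuracy $1-\epsilon$ always queries some $h_t\in\mathcal F$ for which all earlier answers are valid. It stops and outputs $h_t$ as soon as $c_t\ge1-\epsilon+\tau$, which guarantees the required accuracy. Such learners exist, because the target is always an admissible query. (The condition $h_t\in\mathcal F$ and a stopping rule are implicit in [12], whose proof uses both.)

**Definition 1.** A family $\{\mathcal F_n\}$ is *strongly learnable* with query classes $\{\mathcal H_n\}$ if there are tolerances $\tau(n,\epsilon)$ for which $1/\tau(n,\epsilon)$ and $\mathrm{SLC}_{\mathcal F_n,\mathcal H_n}(\tau(n,\epsilon),1-\epsilon)$ are at most polynomial in $n$ and $1/\epsilon$.

We need two standard facts. The first is also used in [12].

**Observation 2.**

(a) Any concepts $f,g,h$ satisfy $\langle f,g\rangle\ge\langle f,h\rangle+\langle g,h\rangle-1$, because $(1-fh)(1-gh)\ge0$ pointwise.

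(b) In any list of $k\ge2$ concepts, some pair has correlation at least $-1/(k-1)$, because their sum has nonnegative squared norm.

**Lemma 3.** *Let $f_1,\dots,f_d$ be concepts, and let $c,\lambda$ be reals with $\sum_{j=1}^d|\langle f_i,f_j\rangle-c|\le\lambda$ for every $i$. For $\|h\|\le1$ put $m(h)=\frac1d\sum_i\langle f_i,h\rangle$. Then*

$$\sum_{i=1}^d\bigl(\langle f_i,h\rangle-m(h)\bigr)^2\le\lambda .$$

*Proof.* Put $a_i=\langle f_i,h\rangle-m(h)$ and $S=\sum_ia_i^2$. Since $\sum_ia_i=0$, we have $S=\langle\sum_ia_if_i,h\rangle$ and $\sum_{i,j}a_ia_jc=0$. By Cauchy–Schwarz,

$$S^2\le\Bigl\|\sum_ia_if_i\Bigr\|^2=\sum_{i,j}a_ia_j\bigl(\langle f_i,f_j\rangle-c\bigr)\le\sum_{i,j}\frac{a_i^2+a_j^2}{2}\,\bigl|\langle f_i,f_j\rangle-c\bigr|\le\lambda S.\qquad\square$$

When $c=0$, the same computation works with $0$ in place of $m(h)$ and gives $\sum_i\langle f_i,h\rangle^2\le\lambda$. This is Bombieri's inequality.

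## 3 Weak Learnability

The uncentered inequality gives the familiar lower bound for weak learning. We include it to show that the strong case will require very little more.

**Definition 4 ([1]).** $\mathrm{SQDim}_{\mathcal F}$ is the largest number $d$ of distinct concepts in $\mathcal F$ whose pairwise correlations all lie in $[-1/d,1/d]$.

**Theorem 5.** *Let $d=\mathrm{SQDim}_{\mathcal F}$. A learner for $\mathcal F$ with tolerance and accuracy $\tau$, whose hypothesis is always one of its queries, needs at least $d\tau^2/2$ queries.*

Any learner can be put in this form at the cost of one more query.

*Proof.* Let $f_1,\dots,f_d$ witness the dimension, so that we may take $c=0$ and $\lambda=2$. Run a $q$-query learner for at most $q$ queries, always answering $0$. For each $i$, either some answer is invalid for $f_i$, or the learner outputs a $\tau$-approximation of $f_i$. Either way $|\langle f_i,h_t\rangle|\ge\tau$ for some $t$. Hence $d\tau^2\le\sum_t\sum_i\langle f_i,h_t\rangle^2\le2q$. $\square$

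## 4 Characterizing Strong Learnability

**Definition 6 ([12]).** Let $0\le\gamma<1$. Concepts $f_1,\dots,f_d$ form a *$\gamma$-system* if the correlations $\langle f_i,f_j\rangle$, $i\ne j$, lie in $[-\gamma,\gamma]$ and differ from one another by at most $1/d$. The supremum of the sizes of $\gamma$-systems in $\mathcal F$ is $d_0(\mathcal F,\gamma)$.

Every nonempty subset of a $\gamma$-system is again a $\gamma$-system.

**Theorem 7.** *Let $0<\epsilon\le1$, let $d=d_0(\mathcal F,1-\epsilon/2)$ be finite, and let $\tau\le\min\{1/(4d+4),\epsilon/4\}$. Every consistent learner with tolerance $\tau$ learns $\mathcal F$ with accuracy $1-\epsilon$ in $4d^2$ queries. In particular, $\mathrm{SLC}_{\mathcal F,\mathcal F}(\tau,1-\epsilon)\le4d^2\le d/\tau$.*

*Proof.* Put $\gamma=1-\epsilon/2$. Consider the answers on which the learner does not stop. They are all below $1-\epsilon+\tau\le\gamma-\tau$. If we list some of the corresponding queries in order and append the target, then the correlation of each pair in the list is within $\tau$ of the answer to its earlier member.

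Split $[-\gamma+\tau,\gamma-\tau]$ into $4(d+1)$ intervals of length at most $1/(2d+2)$. If one of them held $d$ answers, the resulting list would be a $\gamma$-system of size $d+1$, since $1/(2d+2)+2\tau\le1/(d+1)$. If four answers were below $-\gamma+\tau$, we would get five concepts with all correlations below $-\gamma+2\tau\le-1/4$, contrary to Observation 2(b). So at most $4(d+1)(d-1)+3=4d^2-1$ answers fail to stop the learner. $\square$

**Theorem 8.** *Let $0<\epsilon\le1/2$, and let $d$ be an integer with $3\le d\le d_0(\mathcal F,1-2\epsilon)$. For every $\tau>0$ and every accuracy $\alpha>1-\epsilon$,*

$$\mathrm{SLC}_{\mathcal F,\mathcal C(X)}(\tau,\alpha)\ge\frac{(d-1)\tau^2}{2}\ge\frac{d\tau^2}{3}.$$

*For $\tau=d^{-1/3}$ this gives at least $d^{1/3}/3$ queries.*

*Proof.* Take a $(1-2\epsilon)$-system $f_1,\dots,f_d$ in $\mathcal F$. Its largest pairwise correlation $\mu$ is at least $-1/2$ by Observation 2(b). So Lemma 3 applies with $c=\mu-\frac1{2d}$ and

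$$\lambda=(1-c)+\frac{d-1}{2d}=\frac32-\mu\le2 .$$

Run a $q$-query learner for at most $q$ queries, answering each $h_t$ with $m(h_t)$. If all answers are valid for $f_i$, the learner outputs an $\alpha$-approximation of $f_i$. By Observation 2(a) this happens for at most one $i$, since $2\alpha-1>1-2\epsilon$. For every other $i$ some answer is invalid, and therefore

$$(d-1)\tau^2\le\sum_t\sum_i\bigl(\langle f_i,h_t\rangle-m(h_t)\bigr)^2\le\lambda q\le2q.\qquad\square$$

The endpoint $\alpha=1-\epsilon$ is treated in Section 5.2. It plays no role in the characterization, which now follows.

**Corollary 9.** *For a family $\{\mathcal F_n\}$ of concept classes under fixed distributions, these conditions are equivalent:*

1. *$d_0(\mathcal F_n,1-\epsilon)$ is at most polynomial in $n$ and $1/\epsilon$.*
2. *Some learner, proper or not, strongly learns the family.*
3. *All consistent learners strongly learn the family. That is, with any tolerance below a suitable inverse polynomial, they reach accuracy $1-\epsilon$ in polynomially many queries.*

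*Proof.* Theorem 7 shows that 1 implies 3. Consistent learners exist, so 3 implies 2. Finally, suppose that $q$ queries of tolerance $\tau$ suffice for accuracy $1-\epsilon/3$. Theorem 8, with $\epsilon/2$ in place of $\epsilon$, gives $d_0(\mathcal F_n,1-\epsilon)\le\max\{2,\,1+2q/\tau^2\}$. So 2 implies 1. $\square$

Consistent learners are proper, so proper and improper strong learnability coincide as well.

## 5 The Relation to Earlier Proofs and Bounds

### 5.1 The Proofs

The adversary of [12] sorts the concepts by their correlation with each query and selects the top and bottom $\lceil3/(2\tau^2)\rceil$ of them. An assumption on $\tau$ keeps the two blocks disjoint. The proof then bounds the distance between the block averages, treating diagonal, within-block and between-block terms separately. This bounds the gap between two order statistics, and the adversary answers with their midpoint.

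Theorem 8 needs no sorting, blocks or assumption on $\tau$. Its answers do not depend on $\tau$, and one double sum accounts for all queries at once.

One can also reach a lower bound through the dimensions of Simon or Feldman, using Theorem 13 or 16 of [12]. That route translates the concepts by their average, estimates the correlations of the translates, checks a nondegeneracy condition, and then invokes the lower bound of [11] or [5]. In Lemma 3 only the numbers $\langle f_i,h\rangle$ are centered, so the translated correlations never have to be computed.

### 5.2 Accuracy Exactly $1-\epsilon$

Theorem 8 of [12] asserts the bound $d\tau^2/3$ at accuracy exactly $1-\epsilon$, assuming $\tau^2>3/(2\lfloor d/2\rfloor)$. As stated, this is false.

**Example 10.** Let $X=\{1,\dots,100\}$ carry the uniform distribution, let $f_i$ equal $-1$ only at $i$, and put $\epsilon=1/50$. All pairwise correlations equal $1-2\epsilon$, so $d=100$. For $\tau=1/2$ the asserted bound exceeds $8$. Yet the constant $1$ is a $(1-\epsilon)$-approximation of every $f_i$, so no query is needed.

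The only obstruction is the one seen here: a single hypothesis approximates the entire system.

**Proposition 11.** *Let $0<\epsilon\le1/2$, let $f_1,\dots,f_d\in\mathcal F$ be a $(1-2\epsilon)$-system with $d\ge3$, and let $\tau^2\ge3/d$. Then $\mathrm{SLC}_{\mathcal F,\mathcal C(X)}(\tau,1-\epsilon)\ge d\tau^2/3$, unless one concept is a $(1-\epsilon)$-approximation of every $f_i$. The exception can occur only if $d\le2/\epsilon$.*

*Proof.* Let $k$ be the largest number of the $f_i$ that have a common $(1-\epsilon)$-approximation. Cauchy–Schwarz, applied to that approximation and the sum of these $k$ concepts, gives

$$k^2(1-\epsilon)^2\le k+k(k-1)(1-2\epsilon),$$

that is, $k\le2/\epsilon$. This proves the last claim.

Now let $k<d$. The proof of Theorem 8 gives $q\ge(d-k)\tau^2/\lambda$ with $\lambda=3/2-\mu\le2$, which suffices if $k=1$. If $k\ge2$, Observation 2(a) forces $\mu=1-2\epsilon$. Then $\lambda\le3/2$, and every concept $h$ satisfies

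$$|\langle f_i,h\rangle-\langle f_j,h\rangle|\le\mathbb E|f_i-f_j|=1-\langle f_i,f_j\rangle\le2\epsilon+1/d .$$

If $\tau\ge\epsilon+1/(2d)$, every query therefore has an answer valid for all the $f_i$, and no learner succeeds. Otherwise

$$3\le d\tau^2<d\epsilon^2+\epsilon+\frac1{4d}<\frac{d\epsilon}2+1 .$$

Hence $k\le2/\epsilon<d/2$, and $q\ge(d/2)\tau^2/(3/2)=d\tau^2/3$. $\square$

### 5.3 The Bound for Consistent Learners

Theorem 7 implies both upper bounds of [12], namely $d/\tau$ and $4d\max\{d+1,1/\epsilon\}$. Its quadratic order cannot be improved.

**Example 12.** Give $\{1,\dots,2T\}\times\{-1,1\}^T$ the uniform distribution. For $1\le s\le T$, let $f_s(u,\sigma)=1$ if $u\le s$, and $f_s(u,\sigma)=\sigma_s$ otherwise. Then $\langle f_s,f_t\rangle=s/(2T)$ for $s<t$.

Put $\mathcal F=\{f_1,\dots,f_T\}$, $\epsilon=1/2$ and $d=d_0(\mathcal F,3/4)$. The first $\lfloor\sqrt T\rfloor$ concepts form a $3/4$-system, so $d\to\infty$ with $T$. The correlations among any $d$ of the concepts span a range of at least $(d-2)/(2T)$, so $T\ge d(d-2)/2$. With target $f_T$ and exact answers, querying $f_1,f_2,\dots,f_T$ in order is consistent, and only the last of these queries is a $1/2$-approximation of the target.

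## 6 Open Problems

Example 12 concerns a consistent learner that makes poor choices. It does not settle whether, with the tolerance of Theorem 7, a well-chosen proper learner can always succeed in $o(d^2)$ queries.
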